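# Rewriting with Unary Conjunctive Views under Constraints: Undecidability and Incompleteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailey, Dong and To proved that first order logic over unary conjunctive views (UCV) is decidable, and gave a homomorphism criterion for showing that a query cannot be expressed in it. We show that these results do not extend to deciding expressibility under constraints. Given a UCV query and UCV constraints, it is undecidable whether the query can be rewritten using unary conjunctive views over a prescribed part σ of the vocabulary. This holds for every fixed σ with a relation of arity at least two, even if all relations outside σ are unary. For monadic σ the problem is decidable. Consequently, the length of the views needed has no computable bound, and the existence of Craig interpolants in UCV is undecidable. We also give explicit constraints under which a query is inexpressible although no pair of finite structures shows this by the criterion. Over suitable vocabularies, undecidability persists when views may be nested to any fixed depth.

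**Keywords:** unary view, conjunctive query, expressibility, query rewriting, Craig interpolation, Löwenheim class, unary negation, undecidability

## 1. Introduction

Views are often the only access that users have to a database. Whoever designs them must know whether some choice of views supports the queries that users will ask. The answer depends on the language in which views are defined, on the relations they may mention, and on the constraints that the data satisfies.

Bailey, Dong and To [1] identified a particularly well behaved language. Their logic UCV consists of the equality-free first order formulas whose atoms are unary conjunctive views. It extends the Löwenheim class of monadic formulas. It is decidable, and its satisfiable sentences have models of doubly exponential size. They also gave a criterion for proving that a query is inexpressible whatever views are chosen, and noted that it adapts to any class of structures.

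Here we ask whether this analysis can be completed to a decision procedure for expressibility. We show that it cannot, already for classes of structures defined in UCV itself.

### 1.1 Informal Statement of the Problem

Consider a directed graph $E$ with a set $N$ of marked vertices. The sentence

$$H \;=\; \exists x\exists y\,\big(E(x,y)\wedge\neg N(x)\wedge\neg N(y)\big)$$

says that $N$ is not a vertex cover. It is not a UCV sentence, since views contain no negation. A constraint may nevertheless make it expressible. Take the views

$$V(x)\leftarrow E(x,y), \qquad W(x)\leftarrow E(x,y),N(y).$$

Under the constraint $\forall x\,(W(x)\to N(x))$, the sentence $H$ is equivalent to $\exists x\,(V(x)\wedge\neg N(x))$.

In general we are given constraints, a query and a set σ of *visible* relations. We ask whether the query is equivalent, under the constraints, to a UCV sentence whose views mention only σ. When the constraints and the query are in UCV, each candidate set of views can be tested using [1]. The difficulty is to know when to stop trying longer views.

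### 1.2 Contributions

Our main result is that, for UCV queries under UCV constraints, this problem is decidable exactly when all visible relations are unary. Thus the Löwenheim class is the precise limit. The construction has several further consequences.

- No computable function bounds the length of the views needed. This holds for a fixed vocabulary and a fixed query, with only one view in the constraints varying.
- Craig interpolant existence is undecidable for UCV, even when the two sentences share just one binary relation. Yet UCV lies between two decidable logics in which interpolants always exist: the Löwenheim class and the unary negation fragment [13].
- Under constraints, the criterion of [1] is incomplete on finite structures, and it is undecidable whether it applies.
- Allowing equality or counting outside the views does not change the problem. Over suitable vocabularies, nesting views to a fixed depth does not restore decidability.

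Since UCV has no equality, we cannot store a counter as a number of elements. We store it as the length of a chain of elements, each satisfying all the views that the previous one satisfies, along which a hidden colour alternates. Such a chain only bounds the counter from below. Reading the computation both forwards and backwards makes the simulation exact.

### 1.3 Paper Outline

Section 2 recalls background and Section 3 defines the problem. Section 4 proves the main theorem. Section 5 treats nested views and Section 6 gives applications. Section 7 concerns the homomorphism criterion. Section 8 compares with earlier work and Section 9 concludes.

## 2. Preliminaries

Vocabularies are finite, non-empty and relational. Structures are non-empty and may be infinite.

### 2.1 Views and UCV

A *view* over σ is a conjunctive query over σ with one free variable and without equality. The logic $\mathrm{UCV}(\sigma)$ is built from views by Boolean connectives and quantifiers. We identify a unary relation with the view that returns it. The *length* of a view is the sum of the arities of its atoms.

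For a finite set $\mathcal V$ of views, the *$\mathcal V$-type* of an element is the set of views in $\mathcal V$ that it satisfies.

**Proposition 2.1** ([1, Lemma 2.1, Theorems 4.1 and 4.3]).

1. *Every UCV sentence with views in $\mathcal V$ is equivalent to a Boolean combination of the sentences "some element has $\mathcal V$-type $S$", where $S\subseteq\mathcal V$.*
2. *Satisfiability of UCV sentences is decidable, and every satisfiable one has a finite model.*

### 2.2 The homomorphism criterion

Let $a$ and $b$ be elements of σ-structures $\mathbf A$ and $\mathbf B$. Write $a\sim b$ if there are homomorphisms $h:\mathbf A\to\mathbf B$ and $g:\mathbf B\to\mathbf A$ with $h(a)=b$ and $g(b)=a$. Write $\mathbf A\sim\mathbf B$ if every element of either structure is related in this way to an element of the other.

**Proposition 2.2** ([1, Corollary 7.2 and Theorem 7.5]). *If $\mathbf A\sim\mathbf B$, then $\mathbf A$ and $\mathbf B$ satisfy the same $\mathrm{UCV}(\sigma)$ sentences.*

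This is stated in [1] for finite structures, but finiteness is not needed. Homomorphisms preserve views, so the two structures realise the same types, and Proposition 2.1(1) applies.

### 2.3 Two-counter machines

There are six *operations*, $\mathit{inc}_i$, $\mathit{dec}_i$ and $\mathit{zero}_i$ for $i=1,2$. Put $\delta_i(\mathit{inc}_i)=1$, $\delta_i(\mathit{dec}_i)=-1$, and $\delta_i(o)=0$ for every other operation $o$.

A *machine* $M$ has finitely many states, including an initial state $q_0$ and final states $\mathit{acc}$ and $\mathit{rej}$. Each non-final state $q$ has either one transition $(q,\mathit{inc}_i,q')$, or two transitions $(q,\mathit{zero}_i,q')$ and $(q,\mathit{dec}_i,q'')$. In the latter case the first transition is taken exactly when counter $i$ is zero. On input $n$ the counters start at $(n,0)$.

The *trace* of $M$ on $n$ is the finite or infinite word $o_0o_1\cdots$ consisting of the prologue $\mathit{zero}_1\,\mathit{zero}_2\,\mathit{inc}_1^{\,n}$ followed by the operations that $M$ executes. Put

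$$c_i(t)=\sum_{v<t}\delta_i(o_v).$$

Then $c_i(t)\ge0$, and $c_i(t)=0$ whenever $o_t=\mathit{zero}_i$.

By Minsky's theorem [11], machines compute all partial computable functions with values in $\{0,1\}$, the argument $e$ being supplied as $2^e$. Hence there is a machine $M_U$ whose set of rejected inputs is r.e.-complete and is recursively inseparable from its set of accepted inputs.

## 3. Definition of the Expressibility Problem

Let χ (the *constraints*) and $Q$ (the *query*) be UCV sentences over a vocabulary containing σ. Symbols outside σ are called *hidden*.

**Definition 3.1.** The query $Q$ is *σ-expressible under χ* if $\chi\models Q\leftrightarrow\theta$ for some sentence $\theta\in\mathrm{UCV}(\sigma)$. We call θ a *rewriting*. The problem $\mathrm{Expr}(\sigma)$ is to decide, given χ and $Q$, whether a rewriting exists.

By Proposition 2.1(2), it makes no difference whether the equivalence is required on all models of χ or only on the finite ones.

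**Definition 3.2.** A *witness* is a pair $\mathbf A\models\chi\wedge Q$ and $\mathbf B\models\chi\wedge\neg Q$ whose σ-reducts are related by $\sim$.

By Proposition 2.2, a witness rules out every rewriting.

**Lemma 3.3.** *Given χ, $Q$ and a finite set $\mathcal V$ of views, it is decidable whether there is a rewriting with views in $\mathcal V$. In particular, $\mathrm{Expr}(\sigma)$ is r.e.*

*Proof.* Proposition 2.1(1) gives a finite list of candidates θ. Proposition 2.1(2) decides whether $\chi\wedge\neg(Q\leftrightarrow\theta)$ is satisfiable. ∎

## 4. Undecidability of Expressibility

**Theorem 4.1.** *Let σ contain a symbol of arity at least two, and let $M$ be a machine. There are a finite set τ of hidden unary symbols, a query $Q=\exists x\,\mathit{Start}(x)$ with $\mathit{Start}\in\tau$, and a computable sequence of sentences $\chi_n\in\mathrm{UCV}(\sigma\cup\tau)$, differing in only one view, with the following properties.*

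1. *Under every $\chi_n$, the query $Q$ is equivalent to one fixed first order sentence over σ.*
2. *$Q$ is σ-expressible under $\chi_n$ if and only if $M$ rejects $n$.*
3. *If $M$ does not reject $n$, there is a witness. If $M$ accepts $n$, there is a finite witness.*

We first draw two consequences.

**Corollary 4.2.** *$\mathrm{Expr}(\sigma)$ is decidable if every symbol of σ is unary, and r.e.-complete otherwise.*

*Proof.* Over a monadic vocabulary, a view is a conjunction of atoms $R(x)$ and of sentences $\exists y\,(R_1(y)\wedge\dots\wedge R_j(y))$. Up to equivalence there are finitely many such views, so Lemma 3.3 gives decidability. For every other σ, apply Theorem 4.1(2) to $M_U$. ∎

**Corollary 4.3.** *Take $M=M_U$ in Theorem 4.1. For every computable function $f$, there are infinitely many $n$ such that $Q$ has a rewriting under $\chi_n$, but every rewriting contains a view of length greater than $f(n)$.*

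*Proof.* Otherwise, after changing finitely many values of $f$, views of length at most $f(n)$ would suffice whenever a rewriting exists. Lemma 3.3 would then decide whether $M_U$ rejects $n$. ∎

We now prove Theorem 4.1. We describe the construction for a convenient visible vocabulary ρ, verify it in four subproperties, and then pass to an arbitrary σ.

*The constraints*

The vocabulary ρ has a binary symbol $E$ and nine unary symbols, called *labels*. These are $N$, $G_1$, $G_2$ and the six operations.

The hidden symbols are $L$, $\mathit{Start}$, a symbol $S_q$ for each state $q$, and symbols $P^d_{i,p}$. Here $d\in\{+,-\}$ is a direction, $i\in\{1,2\}$ is a counter, and $p$ is an integer modulo 2.

For each operation $o$, abbreviate

$$\mathit{Step}^+_o(x,y)=o(x)\wedge E(x,y),\qquad \mathit{Step}^-_o(x,y)=o(y)\wedge E(y,x).$$

The *$i$-weight* of a $\mathit{Step}^+_o$ is $\delta_i(o)$, and that of a $\mathit{Step}^-_o$ is $-\delta_i(o)$.

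The sentence $\chi_n$ is the conjunction of the universal closures of the following formulas, over all values of the indices.

- **(A1)** $L(x)\leftrightarrow\neg N(x)$.
- **(A2)** $L(x)\to P^d_{i,0}(x)$.
- **(A3)** $P^d_{i,1}(x)\to G_i(x)\wedge\neg\mathit{zero}_i(x)$.
- **(A4)** $P^d_{i,p}(x)\wedge\mathit{Step}^d_o(x,y)\wedge N(y)\to P^d_{i,p+w}(y)$, where $w$ is the $i$-weight of the step. When $w=-1$, the premise has the additional conjunct $G_i(x)$.
- **(A5)** $L(x)\wedge E(x,y)\wedge L(y)\to\exists z\,\mathit{Start}(z)$.
- **(A6)** $S_q(x)\to L(x)$, and $\neg S_{\mathit{rej}}(x)$.
- **(A7)** $S_q(x)\to\bigvee_{(q,o,q')}\exists y\,\big(\mathit{Step}^+_o(x,y)\wedge S_{q'}(y)\big)$ for each non-final $q$. The disjunction ranges over the transitions of $q$.
- **(A8)** With $o_0\cdots o_{n+1}$ the prologue,
$$\mathit{Start}(x_0)\to\exists x_1\dots x_{n+2}\Big(S_{q_0}(x_{n+2})\wedge\bigwedge_{t<n+2}\big(L(x_t)\wedge\mathit{Step}^+_{o_t}(x_t,x_{t+1})\big)\Big).$$

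All of these can be written in UCV. In (A4), quantifying $x$ existentially turns the premise into a view with head $y$. Axiom (A5) is an implication between two sentences of the form $\exists x\,V(x)$. The others have a single free variable.

Only the view on the right of (A8) depends on $n$. Axioms (A1), (A5) and (A8) give

$$\chi_n\models Q\leftrightarrow H, \tag{1}$$

where $H$ is the sentence of Section 1.1.

Axiom (A7) allows either branch of a zero test. We shall see that a wrong branch can be detected by views, whereas a correct run cannot be told apart from a structure in which no run has started.

*The structures $\mathbf A$ and $\mathbf B$*

Suppose $M$ does not reject $n$. Let $I=\mathbb N$ if the trace is infinite, and $I=\{0,\dots,T\}$ if it has length $T$. For $s,t\in I$, let $[s,t]$ be the set of integers between $s$ and $t$ inclusive, whichever of the two is larger. Put

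$$r_i(s,t)=c_i(t)-\min_{v\in[s,t]}c_i(v).$$

Both structures have universe $(I\times I)\cup\{\top\}$. We regard $(s,t)$ as the element at time $t$ on *track* $s$. The edges of $\mathbf B$ are

$$(s,t)\to(s,t+1),\qquad \top\to(s,t)\ \text{ for } t>s,\qquad (s,t)\to\top\ \text{ for } t<s,\qquad \top\to\top .$$

The structure $\mathbf A$ has these edges and also the *diagonal edges* $(t,t)\to(t+1,t+1)$.

The following relations are the same in both structures.

- The element $\top$ has all nine labels and belongs to no hidden relation.
- The only operation label of $(s,t)$ is $o_t$. In the finite case, $(s,T)$ has none.
- $(s,t)$ is in $N$ if $s\ne t$, and in $L$ if $s=t$.
- $(s,t)\in G_i$ iff $r_i(s,t)>0$.
- $(s,t)\in P^+_{i,p}$ iff $t\ge s$ and $r_i(s,t)\equiv p \pmod 2$.
- $(s,t)\in P^-_{i,p}$ iff $t\le s$ and $r_i(s,t)\equiv p\pmod 2$.

In $\mathbf B$, the relation $\mathit{Start}$ and all the $S_q$ are empty. In $\mathbf A$, we put $\mathit{Start}=\{(0,0)\}$. For $t\ge n+2$, we also put $(t,t)$ in $S_q$, where $q$ is the state of $M$ after $t-n-2$ steps.

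As an illustration, suppose the trace begins $\mathit{zero}_1\,\mathit{zero}_2\,\mathit{inc}_1\,\mathit{inc}_1$, so that $c_1(4)=2$. The elements $(4,4)$, $(3,4)$ and $(2,4)$ have $r_1$-values 0, 1 and 2. The homomorphisms below map the first to the second and the second to the third. The counter value is thus recorded by two changes of hidden parity along a chain.

**Subproperty 4.4** (The structures are models). *$\mathbf A\models\chi_n\wedge Q$ and $\mathbf B\models\chi_n\wedge\neg Q$.*

*Proof.* Axiom (A1) holds by definition, and (A2) holds because $r_i(t,t)=0$. If $r_i(s,t)$ is odd, then $c_i(t)\ge r_i(s,t)>0$, which gives (A3).

For (A4), let $x=(s,t)\in P^d_{i,p}$, and suppose $\mathit{Step}^d_o(x,y)$ with $y\in N$. If $d=+$, then $t\ge s$, so $x$ has no edge to $\top$. If $d=-$, then $t\le s$, so $x$ has no edge from $\top$. Diagonal edges are excluded because $y\in N$.

Hence $y=(s,t')$, where $t'=t+1$ or $t'=t-1$ according to $d$. We have $[s,t']=[s,t]\cup\{t'\}$ and $w=c_i(t')-c_i(t)$. Therefore

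$$r_i(s,t')=\max\{0,\ r_i(s,t)+w\}.$$

If $w\ge0$ or $x\in G_i$, this equals $r_i(s,t)+w$. So $y\in P^d_{i,p+w}$.

No edge of $\mathbf B$ joins two elements of $L$, so (A5)–(A8) hold there vacuously. In $\mathbf A$ they hold because the diagonal spells the trace and the state $\mathit{rej}$ is never reached. ∎

**Subproperty 4.5** (The structures form a witness). *The ρ-reducts of $\mathbf A$ and $\mathbf B$ are related by $\sim$.*

*Proof.* The identity is a ρ-homomorphism from $\mathbf B$ to $\mathbf A$. It suffices to find, for each $k\in I$, a ρ-homomorphism $h_k:\mathbf A\to\mathbf B$ that fixes $\top$ and every element of track $k$. Put $h_k(\top)=\top$ and

$$h_k(s,t)=\begin{cases}(k,t)&\text{if } s\in[k,t],\\ \top&\text{otherwise.}\end{cases}$$

Labels are certainly preserved when the image is $\top$. Otherwise $[s,t]\subseteq[k,t]$. Then $s\ne t$ implies $k\ne t$, and $r_i(s,t)\le r_i(k,t)$. The operation label is unchanged. So all labels are preserved.

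Since $h_k(t,t)=(k,t)$, diagonal edges are sent to edges of track $k$. The loop at $\top$ is fixed, and so are track $k$ and its edges to and from $\top$.

Now consider a track $s>k$. The element $(s,t)$ is sent to $(k,t)$ if $t\ge s$, and to $\top$ if $t<s$. There are four cases.

- An edge $(s,t)\to(s,t+1)$ with $t\ge s$ is sent to an edge of track $k$.
- The edge $(s,s-1)\to(s,s)$ is sent to $\top\to(k,s)$, which exists because $s>k$.
- An edge $\top\to(s,t)$ has $t>s>k$, and is sent to $\top\to(k,t)$.
- Every other edge of $\mathbf B$ meeting track $s$ is sent to the loop.

Tracks $s<k$ are treated in the same way, with time and edges reversed. ∎

*Detecting a wrong branch*

A *fault of length $T$* in a structure consists of a direction $d$, a counter $i$, and elements $a_0,\dots,a_T$ outside $N$, not necessarily distinct, such that:

- for each $t<T$, we have $\mathit{Step}^d_o(a_t,a_{t+1})$ for a chosen operation $o$;
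- the $i$-weights $w_0,\dots,w_{T-1}$ of these steps have positive sum;
- $a_T$ has the label $\mathit{zero}_i$.

**Subproperty 4.6** (Wrong branches create faults). *Let $\mathbf C\models\chi_n\wedge Q$.*

1. *If $M$ rejects $n$ with a trace of length $T$, then $\mathbf C$ has a fault of length at most $T$.*
2. *If the trace is infinite and $\mathbf C$ has no fault, then there are elements $a_0,a_1,\dots$ outside $N$ with $\mathit{Step}^+_{o_t}(a_t,a_{t+1})$ for all $t$.*

*Proof.* Axiom (A8) gives elements $a_0,\dots,a_{n+2}$ spelling the prologue, with $a_{n+2}\in S_{q_0}$. They lie outside $N$ by (A1) and (A6).

Suppose $a_0,\dots,a_t$ spell a prefix of the trace and $a_t\in S_q$, where $q$ is the true state at that point. Under either hypothesis $q\ne\mathit{acc}$, and $q\ne\mathit{rej}$ by (A6). So (A7) supplies a transition $(q,o,q')$ and a further element $a_{t+1}\in S_{q'}$, again outside $N$.

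If this is the transition that $M$ takes, we continue. Otherwise one of two things has happened.

- We have $o=\mathit{zero}_i$ and $c_i(t)>0$. Then $a_0,\dots,a_t$ is a fault in direction $+$.
- We have $o=\mathit{dec}_i$ and $c_i(t)=0$. Then $a_{t+1},a_t,\dots,a_{i-1}$ is a fault in direction $-$. Its weights sum to 1, and $a_{i-1}$ has the label $\mathit{zero}_i$ from the prologue.

This proves (2). In case (1), the true run cannot be followed as far as $t=T$, since $S_{\mathit{rej}}$ is empty. So a fault arises at some $t<T$. ∎

We next define finite sets $\mathcal T_j$ of tree-shaped formulas over ρ. The set $\mathcal T_0$ consists of the conjunctions of distinct atoms $R(x)$, where $R$ is a label. The set $\mathcal T_{j+1}$ consists of the conjunctions of distinct formulas of the forms

$$R(x),\qquad \exists y\,(E(x,y)\wedge V(y)),\qquad\exists y\,(E(y,x)\wedge V(y)),\qquad\text{with } V\in\mathcal T_j .$$

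These sets increase with $j$ and are closed under conjunction up to equivalence. Their members are views, apart from the empty conjunction, which is always true and plays no part in types.

For elements $x,y$ of possibly different structures, write $x\preceq_j y$ if every member of $\mathcal T_j$ true at $x$ is true at $y$. This relation is transitive, and it carries the labels of $x$ to $y$. Moreover,

$$x\preceq_{j+1}y\ \text{ and }\ \mathit{Step}^d_o(x,x')\quad\Longrightarrow\quad \mathit{Step}^d_o(y,y')\ \text{ and }\ x'\preceq_j y'\ \text{ for some } y'. \tag{2}$$

To see this, take for $V$ the conjunction of all members of $\mathcal T_j$ true at $x'$.

Let Γ be the conjunction of (A1)–(A4) and $\neg H$. It depends on neither $M$ nor $n$.

**Subproperty 4.7** (Views detect faults). *If $\mathbf C$ has a fault of length $T$, then some element of $\mathbf C$ has a $\mathcal T_T$-type that is realised in no model of Γ.*

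*Proof.* Let the fault be given by $d$, $i$ and $a_0,\dots,a_T$. Suppose the type of each $a_t$ is realised in some model of Γ. Disjoint unions preserve Γ and do not change $\mathcal T_T$-types. So a single model $\mathbf D$ of Γ contains elements $b_0,\dots,b_T$ with these types.

Write $P_p$ for $P^d_{i,p}$. Each $b_t$ is outside $N$, and hence in $P_0$ by (A1) and (A2). Put

$$\ell_0=0,\qquad \ell_{t+1}=\max\{0,\ell_t+w_t\}.$$

We claim that for each $t\le T$, the structure $\mathbf D$ contains a chain

$$b_t=x_0\preceq_{T-t}x_1\preceq_{T-t}\dots\preceq_{T-t}x_{\ell_t},\qquad\text{with } x_j\in P_j \text{ for all } j. \tag{3}$$

For $t=0$, the chain is $b_0$ alone. Suppose (3) holds for some $t<T$, and write $\ell=\ell_t$, $w=w_t$ and $m=T-t-1$.

Apply (2) first to $a_t\preceq_{m+1}x_0$, and then to each link of the chain in turn. This yields $y_0,\dots,y_\ell$ in $\mathbf D$, where each $y_j$ is reached from $x_j$ by the same kind of step that leads from $a_t$ to $a_{t+1}$, and

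$$b_{t+1}\preceq_m a_{t+1}\preceq_m y_0\preceq_m y_1\preceq_m\dots\preceq_m y_\ell .$$

Since $x_0\notin N$ and $\mathbf D\models\neg H$, we have $y_0\in N$. Hence every $y_j$ is in $N$. If $\ell\ge1$, then $x_1\in G_i$ by (A3), and hence $x_j\in G_i$ for all $j\ge1$.

Whenever $j+w\ge1$, we have $w\ge0$ or $j\ge2$. In both cases (A4) applies and gives $y_j\in P_{j+w}$. So the elements

$$x'_0=b_{t+1},\qquad x'_j=y_{j-w}\quad(1\le j\le\ell+w)$$

form a chain (3) for $t+1$. This proves the claim.

Finally, $\ell_T\ge\sum_t w_t>0$, so the last chain contains an element $x_1\in P_1$. The label $\mathit{zero}_i$ passes from $a_T$ to $b_T$ and then to $x_1$. This contradicts (A3). ∎

Let $\theta_T\in\mathrm{UCV}(\rho)$ say that some element has a $\mathcal T_T$-type realised in no model of Γ. By Subproperty 4.7, it is true in every structure with a fault of length at most $T$. It is false in every model of Γ, and therefore, by (1), in every model of $\chi_n\wedge\neg Q$.

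*Proof of Theorem 4.1.* First take $\sigma=\rho$. Item 1 is (1). Item 3 follows from Subproperties 4.4 and 4.5, and it gives one direction of item 2. For the other direction, suppose $M$ rejects $n$ with a trace of length $T$. By Subproperty 4.6(1), the sentence $\theta_T$ is a rewriting.

Next take $\sigma=\{E\}$. List the labels as $R_1,\dots,R_9$. For $1\le j\le11$, let $C_j(x)$ be the view saying that $x$ lies on a closed directed walk of length $10+j$. Put $\mathit{Main}(x)=C_{10}(x)\wedge C_{11}(x)$. Let $\varphi^\flat$ be obtained from φ by the simultaneous substitution

$$R_j(x)\mapsto C_j(x)\wedge\mathit{Main}(x),\qquad E(x,y)\mapsto E(x,y)\wedge\mathit{Main}(x)\wedge\mathit{Main}(y).$$

This sends views to views and preserves entailments. So $\chi_n^\flat\models Q\leftrightarrow H^\flat$, and $\theta_T^\flat$ is a rewriting when $M$ rejects $n$. It remains to transfer the witness.

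In both $\mathbf A$ and $\mathbf B$, attach to each $(s,t)$ a directed cycle of length $10+j$, through otherwise new vertices, for each of its labels $R_j$ and also for $j=10,11$. Then erase the labels.

The original graphs have no directed cycle except the loop. Indeed, time increases along edges that avoid $\top$, and from $(s,t)$ with $t>s$ there is no path to $\top$. Any two attached cycles have total length at least 22. So a closed walk of length between 11 and 21 either stays at $\top$ or goes once around a single attached cycle.

It follows that the substitution recovers the old edges and labels exactly. Each new vertex satisfies just one $C_j$, so it is decoded as an isolated point without labels. Putting the new vertices in $L$ and in every $P^d_{i,0}$ makes $\chi_n^\flat$ true.

Extend $h_k$ by sending each cycle at $x$ to the cycle of the same length at $h_k(x)$, or to the loop if $h_k(x)=\top$. The required cycle exists because $h_k$ preserves labels. The extension fixes the cycles on track $k$, and the identity is still a homomorphism in the other direction. We thus have a witness, which is finite when $M$ accepts.

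Finally, if σ contains a symbol $R$ of arity at least two, write $R(x,y,\dots,y)$ for $E(x,y)$ throughout. In the witness, leave the other relations of σ empty. ∎

## 5. Extending the View Definitions

The sentence $H$ becomes expressible if a view may mention the negation of another view. We show that any fixed amount of such nesting leaves the problem undecidable.

A view of *depth 1* is an ordinary view. The body of a view of *depth $k+1$* may also contain literals $V(y)$ and $\neg V(y)$, where $V$ has depth $k$. Let $\mathrm{UCV}_k$ be equality-free first order logic over views of depth $k$. Thus $H\in\mathrm{UCV}_2$.

The normal form of Proposition 2.1(1) applies to these views as well. It places every $\mathrm{UCV}_k$ sentence in the unary negation fragment UNFO, in which only formulas with at most one free variable may be negated. That fragment is decidable and has the finite model property and Craig interpolation [13]. So equivalence over finite models and equivalence over all models again coincide.

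**Theorem 5.1.** *For each $k\ge1$ there is a vocabulary $\sigma_k$, of maximum arity $k+1$, for which it is undecidable whether a UCV query has a rewriting in $\mathrm{UCV}_k(\sigma_k)$ under given UCV constraints. This holds even for queries known to have a rewriting in $\mathrm{UCV}_{k+1}(\sigma_k)$.*

*Proof.* We first refine the relation $\sim$. Let $x\sim_0y$ always hold. Call a homomorphism $f$ *$j$-faithful* if $z\sim_jf(z)$ for all $z$. Let $x\sim_{j+1}y$ mean that there are $j$-faithful homomorphisms in both directions, sending $x$ to $y$ and $y$ to $x$.

By induction, $\sim_{j+1}$ refines $\sim_j$, and elements related by $\sim_j$ satisfy the same views of depth $j$. Define a *$k$-witness* as in Definition 3.2, with $\sim_k$ in place of $\sim$. A $k$-witness rules out rewritings in $\mathrm{UCV}_k$, and a 1-witness is simply a witness.

We give a transformation that raises by one both the depth of rewritings and the index of witnesses. Applying it $k-1$ times to ρ and to the constraints $\chi_n$ for $M_U$ proves the theorem.

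Given σ, let $\sigma^*$ have a new unary symbol $K$ and, for each $R\in\sigma$, a symbol $R^*$ with one extra argument. Let $\bar K$ be a new hidden symbol. Obtain $\chi^*$ from χ by replacing each visible atom $R(\bar x)$ with

$$\exists y\,\big(R^*(\bar x,y)\wedge\bar K(y)\big)$$

and adding $\forall y\,(\bar K(y)\leftrightarrow\neg K(y))$. Then $\chi^*$ is in UCV. The same replacement with $\neg K$ for $\bar K$ turns a rewriting of depth $j$ under χ into one of depth $j+1$ under $\chi^*$.

For a σ-structure $\mathbf C$, let $\mathbf C^*$ have two new elements $u_0,u_1$. Put $K=\{u_1\}$ and, for $R$ of arity $r$,

$$R^*=\big(R^{\mathbf C}\times\{u_0\}\big)\cup\big(C^r\times\{u_1\}\big).$$

The replacement decodes $\mathbf C^*$ as $\mathbf C$ with two extra elements that occur in no visible tuple. Such elements can be added to any model of $\chi_n$ without changing $Q$, by putting them in $L$ and every $P^d_{i,0}$. This property passes from χ to $\chi^*$, by putting them in $\bar K$ as well. So models of our constraints χ yield models of $\chi^*$ with the same value of $Q$.

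A homomorphism $f:\mathbf C\to\mathbf D$ extends to a homomorphism $f^*:\mathbf C^*\to\mathbf D^*$ fixing $u_0$ and $u_1$. We prove two statements by simultaneous induction on $j\ge0$.

- $(\mathrm a_j)$ If $x\sim_jy$ in $\mathbf C,\mathbf D$, then $x\sim_{j+1}y$ in $\mathbf C^*,\mathbf D^*$.
- $(\mathrm b_j)$ If $f:\mathbf C\to\mathbf D$ and $g:\mathbf D\to\mathbf C$ are $j$-faithful, then $f^*$ and $g^*$ are $(j+1)$-faithful.

For $(\mathrm a_0)$, send every old element to $y$ and both new elements to $u_1$. This is a homomorphism, and the other direction is symmetric.

For $(\mathrm b_j)$, the old elements are covered by $(\mathrm a_j)$. The maps $f^*,g^*$ are $j$-faithful, trivially if $j=0$ and by $(\mathrm b_{j-1})$ otherwise. They fix the new elements, so $u_0\sim_{j+1}u_0$ and $u_1\sim_{j+1}u_1$.

Statement $(\mathrm a_{j+1})$ follows at once from $(\mathrm b_j)$, which completes the induction.

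Now let $(\mathbf A,\mathbf B)$ be a $k$-witness. The old elements of $\mathbf A^*$ and $\mathbf B^*$ have $\sim_{k+1}$-partners by $(\mathrm a_k)$. The new elements have them because $(\mathrm b_{k-1})$ supplies $k$-faithful homomorphisms that fix them. Hence $(\mathbf A^*,\mathbf B^*)$ is a $(k+1)$-witness. ∎

The bound on depth is essential. Without it we obtain all UNFO sentences, by distributing disjunctions and eliminating equalities in the normal form of [13, Section 2.1]. By interpolation, a rewriting then exists exactly when $\chi\wedge Q\models\chi'\to Q'$, where the primes rename the hidden symbols. This entailment is decidable.

One level of nesting in the *constraints* lets us dispense with hidden symbols. This is the setting of [1, Section 7], relativised to a class of structures.

**Theorem 5.2.** *There is a vocabulary $\rho^\circ$ of unary and binary symbols for which the following is undecidable: given $\chi\in\mathrm{UCV}_2(\rho^\circ)$, is the fixed sentence $H$ equivalent, over the finite models of χ, to a sentence of $\mathrm{UCV}(\rho^\circ)$?*

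*Proof.* Take the constraints $\chi_n$ for $M_U$ over ρ. Add to ρ two unary symbols $J,K$ and a binary symbol $F_X$ for each hidden symbol $X$. Obtain $\chi_n^\circ$ by replacing every hidden atom $X(x)$ with

$$\neg J(x)\wedge\exists y\,\big(F_X(x,y)\wedge\neg K(y)\big).$$

If $M_U$ rejects $n$, then $\chi_n^\circ\models H\leftrightarrow\theta_T$ for a suitable $T$, since the replacement changes neither $H$ nor $\theta_T$.

Otherwise, add to $\mathbf A$ and $\mathbf B$ a twin $\top'$ of $\top$. It has the same labels and the same edges to and from the tracks, and all four edges on $\{\top,\top'\}$ are present. Subproperty 4.4 is unaffected. Put $J=\{\top,\top'\}$ and $K=\{\top'\}$. Let $F_X$ contain $(x,\top')$ for every element $x$, and $(x,\top)$ for every $x\in X\cup\{\top\}$. The displayed formula then defines $X$. So we have two models of $\chi_n^\circ$ that disagree on $H$.

Let $f$ send $\top$ to $\top'$ and fix everything else, and put $h_k(\top')=\top'$. Then $f\circ h_k:\mathbf A\to\mathbf B$ and $f:\mathbf B\to\mathbf A$ are $\rho^\circ$-homomorphisms, because they send the second entry of every $F_X$-pair to $\top'$. Both fix $\top'$ and track $k$.

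For the remaining element $\top$, use the map that fixes $\top'$ and sends everything else to $\top$. It is a homomorphism in both directions. Proposition 2.2 now rules out a rewriting over all models, and the finite model property of UNFO rules out one over finite models. ∎

## 6. Applications

### 6.1 Craig Interpolation

A *UCV interpolant* for an entailment $\varphi\models\psi$ is a UCV sentence θ, over the symbols common to φ and ψ, such that $\varphi\models\theta$ and $\theta\models\psi$.

**Theorem 6.1.** *Deciding whether a valid entailment between UCV sentences has a UCV interpolant is r.e.-complete. This holds even if the only common symbol is one binary relation and all other symbols are unary.*

*Proof.* Candidates can be enumerated and tested, so the problem is r.e. Apply Theorem 4.1 to $\{E\}$ and $M_U$, and let primes rename the hidden symbols. By item 1, the entailment $\chi_n\wedge Q\models\chi_n'\to Q'$ is valid. Its UCV interpolants are exactly the rewritings of $Q$ under $\chi_n$. ∎

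### 6.2 View Selection

The *image* of a structure under a view set $\mathcal V$ is the monadic structure, on the same universe, formed by the values of the views. Say that $\mathcal V$ *determines* $Q$ under χ if finite models of χ with isomorphic images agree on $Q$. This permits equality, counting or any other computation on top of the views.

**Theorem 6.2.** *Let σ contain a symbol of arity at least two. Given UCV sentences χ and $Q$, it is undecidable whether some finite set of views over σ determines $Q$ under χ.*

*Proof.* We show that a non-empty $\mathcal V$ determines $Q$ exactly when there is a rewriting with views in $\mathcal V$. A rewriting clearly implies determinacy.

Suppose there is no such rewriting. Then two finite models of χ realise the same $\mathcal V$-types and disagree on $Q$. Otherwise, listing the sets of types realised in finite models of $\chi\wedge Q$ would give a rewriting.

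Duplicating an element, with all its tuples, preserves equality-free formulas. By duplicating elements we can make each type occur equally often in the two models. Their images are then isomorphic, so $\mathcal V$ does not determine $Q$. Now apply Corollary 4.2. ∎

### 6.3 Ontologies

The sentence Γ can be written as an ontology in the description logic $\mathcal{ALCI}$, and the members of $\mathcal T_j$ are $\mathcal{ELI}$ concepts. Suppose Γ is published only through its consequences of the form $C\sqsubseteq D_1\sqcup\dots\sqcup D_m$, with $m\ge0$ and all concepts in $\mathcal{ELI}$ over ρ. Call this set of inclusions Δ. It is decidable by Proposition 2.1(2), but reasoning from it is not.

**Corollary 6.3.** *It is undecidable whether a given UCV sentence is consistent with the fixed set Δ.*

*Proof.* Consider $\chi_n\wedge Q$ for $M_U$ over ρ. Each $\neg\theta_T$ is a conjunction of members of Δ, so we have inconsistency if $M_U$ rejects $n$. Otherwise $\mathbf B\models\Gamma$, and hence $\mathbf A\models\Delta$ by Proposition 2.2. ∎

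## 7. Limits of the Homomorphism Criterion

The inexpressibility proofs in [1] each exhibit two finite structures. Since UCV has the finite model property, one might expect finite witnesses always to exist. Under constraints they need not.

**Theorem 7.1.** *Let $\sigma=\{E\}$.*

1. *There are UCV sentences χ and $Q$, with unary hidden symbols, such that $Q$ is not σ-expressible over the finite models of χ, and yet there is no finite witness.*
2. *Given UCV sentences χ and $Q$, it is undecidable whether there is a finite witness.*

*Proof.* For (1), take the machine with transitions

$$(q_0,\mathit{inc}_1,q_1),\quad(q_1,\mathit{dec}_1,q_2),\quad(q_2,\mathit{inc}_2,q_1),\quad(q_1,\mathit{zero}_1,q_3),$$
$$(q_3,\mathit{dec}_2,q_4),\quad(q_4,\mathit{inc}_1,q_3),\quad(q_3,\mathit{zero}_2,q_0).$$

It repeatedly increments the first counter, moves its contents to the second, and moves them back. On input 0 the trace is infinite, $c_1$ is unbounded, and $\mathit{zero}_1$ occurs infinitely often. By the proof of Theorem 4.1, the query $Q$ has no rewriting under $\chi=\chi_0^\flat$.

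We claim that every finite model of $\chi_0\wedge Q$ has a fault. If not, Subproperty 4.6(2) gives a walk $a_0,a_1,\dots$ spelling the trace. Since the model is finite and $c_1$ is unbounded, there are $s,t$ with $a_s=a_t$ and $c_1(s)<c_1(t)$. Choose $v\ge s$ with $o_v=\mathit{zero}_1$. The walk

$$a_0,\dots,a_t=a_s,\ a_{s+1},\dots,a_v$$

has total 1-weight $c_1(t)-c_1(s)>0$, so it is a fault after all.

A finite model of $\chi\wedge Q$ decodes to a finite model of $\chi_0\wedge Q$, and therefore satisfies some $\theta_T^\flat$. No model of $\chi\wedge\neg Q$ satisfies this sentence. By Proposition 2.2, there is no finite witness.

For (2), apply Theorem 4.1 to $M_U$. A finite witness exists when $M_U$ accepts $n$, and does not exist when it rejects $n$. These two sets of inputs are recursively inseparable. ∎

## 8. Related Work

The logic UCV, its decidability and the homomorphism criterion are due to Bailey, Dong and To [1]. Ten Cate and Segoufin [13] later proved that the larger logic UNFO is 2ExpTime-complete and has Craig interpolation. Their interpolants may use nested negation, so their theorem does not say when an interpolant exists within UCV. To our knowledge, that question has not been settled before.

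The closest positive result is by Lutz, Piro and Wolter [10]. They showed that invariance of an $\mathcal{ALC}$ ontology under global equisimulation is ExpTime-complete. Global equisimulation is the analogue of $\sim$ for tree-shaped views that follow edges forwards. Their problem involves no background constraints.

Interpolant existence is surveyed in [9], and its connection with query rewriting in [2]. It is decidable for the guarded and two-variable fragments [6], and undecidable for two-variable logic with two equivalence relations [14].

Kuijer, Tan, Wolter and Zakharyaschev [7] proved that separating formulas of two-variable logic with counting by counting-free formulas is undecidable. Our reduction shares their overall plan, in which one structure carries the control of a counter machine and the other carries its counters. Their counters are numbers of elements, maintained by counting quantifiers. UCV has no counting, equality or constants, and it has the finite model property.

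Alternating chains are a classical obstruction to Boolean combinations of monotone properties, as in the zigzags of [4]. The new step here is to make the length of such a chain follow a counter. Monotonicity also underlies Kuperberg's undecidability theorem for positive first order definability of regular languages [8]. Replacing hidden symbols by compound formulas, as in Theorem 5.2, is a known device, used in [7] and in the proof that conjunctive query inseparability is undecidable for $\mathcal{ALC}$ [3].

Finally, determinacy by a *given* set of conjunctive views is undecidable in general [5] and well behaved for monadic views [12]. In our setting it is decidable for each given view set. The undecidability comes entirely from the choice of views.

## 9. Summary and Further Work

Under UCV constraints, expressibility with unary conjunctive views is undecidable as soon as one visible relation is not unary. Table 1 collects the results.

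**Table 1. Existence of a rewriting for a UCV query under UCV constraints**

| Target of the rewriting | Status |
|---|---|
| UCV over a given finite view set | Decidable (from [1]) |
| UCV over a monadic vocabulary | Decidable |
| UCV over any fixed non-monadic vocabulary | r.e.-complete |
| Any query on finitely many views over such a vocabulary | Undecidable |
| Views of fixed depth $k$ over $\sigma_k$ | Undecidable |
| Views of unbounded depth | Decidable (from [13]) |

We leave two questions open. The first is whether UCV-expressibility of a UNFO sentence is decidable when there are no constraints, and whether finite witnesses then always suffice. The second is whether the problem becomes decidable when the constraints are only containment dependencies between views and the query is conjunctive. Our axioms (A1) and (A7) use disjunction, so the reduction does not cover that case.
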